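\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rz}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\nE}[1]{\|#1\|_{n,J,R}}
\newcommand{\nR}[1]{\|#1\|_{R}}
\newcommand{\nm}[1]{\|#1\|_{\mu}}

\title{Sharp oracle inequalities for regression under common noise,\\
with and without a stability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression for $n$ individuals who are measured $J$ times and
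exposed to a common noise. Comte and Neubert proved an oracle inequality in empirical
norm for a penalized least squares estimator, over models whose stability index is at
most of order $n\sqrt J$. We raise this threshold to $nJ/\log(nJ)$ for all $n\ge2$ and
$J\ge1$, and obtain the inequality in theoretical norm as well, with a constant
arbitrarily close to one on both the bias and the variance. A second estimator
satisfies an oracle inequality with leading constant one and no stability condition.
It needs only two moments of the noise, uses neither its variance nor its correlation,
and extends to covariates driven by past noise. Lower bounds in theoretical norm show
that the threshold, the variance constant and the price of dropping stability are optimal.
\end{abstract}

\section{Introduction}

This paper is about estimating the function $b$ in the model
\begin{equation}\label{model}
Y_{i,j}=b(X_{i,j})+\sqrt\rho\,\varepsilon_{0,j}+\sqrt{1-\rho}\,\varepsilon_{i,j},
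\qquad 1\le i\le n,\quad 1\le j\le J,
\end{equation}
where $n\ge2$, $J\ge1$ and $\rho\in[0,1)$. The errors are centered with variance
$\sigma^2$, and $\varepsilon_{0,j}$ affects all individuals at repetition $j$. We write
$N=nJ$ for the number of observations.

\citet{CN} study \eqref{model} as a simplified form of a system of diffusions driven by a
common Brownian motion. The correlation matrix $R$ of the errors has an eigenvalue
$1+(n-1)\rho$, so they use a generalized least squares contrast. This contrast defines an
empirical norm $\nE\cdot$ and a theoretical norm $\nR\cdot$. For nested spaces $S_m$ of
dimension $m$, their Theorem~2 states that a penalized estimator satisfies
\begin{equation}\label{old}
\E\nE{\widehat b_{\widehat m}-b}^2\le
8\inf_{m\in\mathcal M_{n,J}}\Big\{d_m^2+64\,\frac{\sigma^2m}{N}\Big\}+C'\frac{\log^3N}{N},
\qquad d_m:=\inf_{t\in S_m}\nR{t-b}.
\end{equation}
The collection $\mathcal M_{n,J}$ consists of the models whose stability index, a measure
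of the conditioning of the Gram matrix, is at most of order
$n\sqrt J/(\log n\sqrt{1\vee\log J})$. The authors stress that this threshold grows like
$n\sqrt J$ although there are $nJ$ observations. The result assumes $n\ge192/\rho$,
$J\le n(n-1)/\log^2n$, errors with exponential tails, known $\rho$ and $\sigma$, and
covariates independent of the errors. Their bound in theoretical norm is for a fixed
model only. We strengthen \eqref{old} in three ways.
\begin{itemize}
\item For the same contrast, the threshold can be raised to $\delta^2N/(256\log N)$, for
any $\delta\in(0,1/16]$. The risk in \emph{both} norms is then at most
$(1+7\delta)\min_m\{d_m^2+\sigma^2m/N\}+O(1/(\delta N))$. No relation between $n$, $J$ and
$\rho$ is needed, and a moment of order larger than four suffices (Theorem~\ref{adapt}).
\item Another estimator competes with \emph{all} models, stable or not. For bounded $b$
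its risk is at most $\inf_m\{d_m^2+C(\sigma^2+\|b\|_\infty^2/(1-\rho))m/N\}$. A version of
this bound holds when the covariates depend on past errors, with no mixing assumption
(Theorem~\ref{free}).
\item A constant close to one on the variance remains attainable when $\rho$ and $\sigma$
are unknown, even for $J=1$ (Theorem~\ref{unknown}).
\end{itemize}

For independent errors, the threshold $N/\log N$ is due to \citet{CDL}. Model selection
with random design is studied by \citet{Bar02}, \citet{CGa} and \citet{Dus}. Selection
among nested models in empirical norm is classical \citep{Kneip,Bar00}, and we follow
Kneip's approach for that step. The factor $\sqrt J$ is gained elsewhere. \citet{CN}
separate a degenerate $U$-statistic from the Gram matrix and bound it entry by entry.
We observe that the whole Gram matrix is a $U$-statistic with a \emph{positive
semidefinite} kernel. The averaging argument of \citet{Hoe}, used for matrices by
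\citet{MW}, then reduces the problem to the Chernoff bound of \citet{Tropp}.

Without conditions on the design, bounds with leading constant one are known for one
linear space and i.i.d.\ data \citep{FW,MVZ}; see \citet{TLSJ} for responses without a
variance. The bounds in expectation rest on leaving out one observation, which is not
available when the covariates depend on past errors. Results for independent
trajectories, such as those of \citet{CGb} and \citet{TFS}, use stability or small-ball
conditions. Our second estimator is a preconditioned stochastic gradient method,
restarted with its own output as an additional regressor. It borrows shrinkage at
high-leverage points from \citet{Vovk} and \citet{FW}, doubling epochs from \citet{HK},
and linear aggregation on held-out data from \citet{Tsy}.

Section~\ref{sec:model} sets the notation and defines the least squares estimator.
Section~\ref{sec:fixed} compares the two norms and bounds the risk for a given dimension.
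Section~\ref{sec:adapt} contains the sharp form of \eqref{old}, and Section~\ref{sec:free}
the results without stability or without knowledge of the noise parameters. Lower bounds
are in Section~\ref{sec:lower}. Each theorem is deduced from lemmas where it is stated,
and the remaining proofs are in Section~\ref{sec:proofs}. The letter $C$ denotes numerical
constants, and $C_s$, $C_p$ denote constants depending only on their index.

\section{Model and least squares estimator}\label{sec:model}

\subsection{Notation}

Unless stated otherwise, we work under the following assumption.

\begin{ass}\label{A1}
The $X_{i,j}$ are i.i.d.\ real variables with law $P$. The $\varepsilon_{i,j}$,
$0\le i\le n$, are i.i.d., centered, with variance $\sigma^2>0$, and independent of the
covariates.
\end{ass}

We write $Pt=\int t\,dP$, $\Var_Pt=P(t-Pt)^2$, $\|\cdot\|_p$ for the norm of
$\mathbb L^p(P)$, and $|\cdot|$ for the Euclidean norm. Let $(\varphi_k)_{k\ge1}$ be linearly
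independent bounded measurable functions, $S_m=\operatorname{span}(\varphi_1,\dots,\varphi_m)$
and $S_0=\{0\}$. Stacking the repetitions gives $\mathbf Y=b(\mathbf X)+\mathbf u$ in $\Rz^N$.
The covariance of $\mathbf u$ is $\sigma^2\mathbf R$, where $\mathbf R$ is block diagonal with
blocks $R=(1-\rho)\Id_n+\rho\one_n\one_n^\top$. With $E_n=\one_n\one_n^\top/n$, we have
\begin{equation}\label{Rinv}
R^{-1}=\frac{\Id_n-E_n}{1-\rho}+c_nE_n,\qquad c_n=\frac1{1+(n-1)\rho}.
\end{equation}
The diagonal entries of $R^{-1}$ are equal to
\[
\alpha_n=\frac{n-1}{n(1-\rho)}+\frac{c_n}n,\qquad\text{and}\qquad
c_n\vee\frac1{2(1-\rho)}\le\alpha_n\le\frac1{1-\rho}.
\]
The two norms are
\[
\nE t^2=\frac1Nt(\mathbf X)^\top\mathbf R^{-1}t(\mathbf X),\qquad
\nR t^2=\E\nE t^2=\alpha_n\Var_Pt+c_n(Pt)^2 .
\]
Expectation given $\mathbf X$ is denoted by $\E_{\mathbf X}$.

\subsection{The empirical norm as an average over matchings}

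For a function $t$, define
\[
\Delta t(x,x')=\frac{t(x)-t(x')}{\sqrt2},\qquad
Q_t(x,x')=c_n\frac{t(x)^2+t(x')^2}2+(\alpha_n-c_n)\,\Delta t(x,x')^2 .
\]
For each $z\in\Rz^2$, the map $t\mapsto Q_t(z)$ is a nonnegative quadratic form of rank at
most two. Its bilinear form is written $Q_{t,t'}(z)$. Note that
$\int Q_t\,dP^{\otimes2}=\nR t^2$.

\begin{lem}\label{match}
For a permutation $\pi$ of $\{1,\dots,n\}$, let $Z_1^\pi,\dots,Z_M^\pi$ be the
$M=\lfloor n/2\rfloor J\ge N/3$ pairs $(X_{\pi(2i-1),j},X_{\pi(2i),j})$. They are i.i.d.\ with
law $P^{\otimes2}$, and
\[
\langle t,t'\rangle_{n,J,R}=\frac1{n!}\sum_\pi\frac1M\sum_{k=1}^MQ_{t,t'}(Z_k^\pi).
\]
\end{lem}

\begin{proof}
By \eqref{Rinv}, every $y\in\Rz^n$ satisfies
\[
\frac1ny^\top R^{-1}y=\frac{c_n}n\sum_iy_i^2+\frac{\alpha_n-c_n}{n(n-1)}
\sum_{i\ne i'}\frac{(y_i-y_{i'})^2}2 .
\]
So $\nE t^2$ is the mean of $Q_t(X_{i,j},X_{i',j})$ over $j$ and $i\ne i'$. Averaging over
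$\pi$ gives the same weight to all these pairs. Polarization concludes the proof.
\end{proof}

\subsection{Estimator and stability index}

The stability index of a space $S$ is
\[
K(S)=\sup\{Q_t(z):z\in\Rz^2,\ t\in S,\ \nR t\le1\}\in[0,\infty].
\]
We put $K_m=K(S_m)$, and define $\widehat K_m$ in the same way with $\nE\cdot$ in place of
$\nR\cdot$. Both are nondecreasing in $m$. Fix $\delta\in(0,1/16]$ and set
\[
\Lambda=\frac{\delta^2N}{256\log N},\qquad m^*=\max\{m:K_m\le\Lambda\},\qquad
\widehat m^*=\max\{m:\widehat K_m\le2\Lambda\}.
\]
If $\widehat K_m<\infty$, then $\nE\cdot$ is a norm on $S_m$, so $\widehat m^*\le N$.
Proposition~\ref{equiv} below shows that $m^*$ is finite. For $m\le\widehat m^*$, the
estimator of \citet{CN} is
\[
\widehat b_m=\arg\min_{t\in S_m}\big|\mathbf R^{-1/2}(\mathbf Y-t(\mathbf X))\big|^2 .
\]

We will use two bounds on $K_m$. Let $L(m)=\sup_x\sum_{k\le m}\varphi_k(x)^2$, let
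$\Psi_m^{(R)}$ be the Gram matrix of $\varphi_1,\dots,\varphi_m$ for $\nR\cdot$, and let
\[
K_m^\circ=1\vee\sup\{(t(x)-Pt)^2:x\in\Rz,\ t\in S_m,\ \Var_Pt\le1\}.
\]
The inequalities $Q_t\le2\alpha_n\sup t^2$ and $Q_t\le2c_n(Pt)^2+2\alpha_n\sup(t-Pt)^2$ give
\begin{equation}\label{Kbounds}
K_m\le2\alpha_nL(m)\|(\Psi_m^{(R)})^{-1}\|_{\rm op},\qquad K_m\le2K_m^\circ .
\end{equation}
The first bound involves the index used by \citet{CN}. The second does not depend on $n$
or $\rho$, and it shows that the models may contain the constant functions.

\section{Risk bounds for a given dimension}\label{sec:fixed}

The two norms are equivalent at the full sample size $N$, whatever the value of $\rho$.

\begin{prop}\label{equiv}
Let $S$ have dimension $d\ge1$ and $K(S)<\infty$. Then $d\le2K(S)$, and
\[
\PP\Big(\exists t\in S:\ \big|\nE t^2-\nR t^2\big|>\delta\nR t^2\Big)
\le2d\exp\Big(-\frac{\delta^2N}{9K(S)}\Big).
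\]
\end{prop}

This leads to a sharp version of Theorem~1 of \citet{CN}, whose leading constant is $34$.
Throughout, $\Upsilon=\sigma^2+\|b\|_4^2/(1-\rho)$.

\begin{thm}\label{fixed}
If $\|b\|_4<\infty$, then for every $m\ge0$,
\[
\E\nR{\widehat b_{m\wedge\widehat m^*}-b}^2\le
\frac1{1-2\delta}\Big\{d_{m\wedge m^*}^2+\frac{\sigma^2m}N\Big\}+\frac{C\Upsilon}{N^2}.
\]
\end{thm}

\begin{proof}
Let $m^+=\max\{m:K_m\le4\Lambda\}$. We use two lemmas.

\begin{lem}\label{omega}
There is an event $\Omega$, depending only on $\mathbf X$, with $\PP(\Omega^c)\le3N^{-6}$,
on which $m^*\le\widehat m^*\le m^+$ and $|\nE t^2-\nR t^2|\le\delta\nR t^2$ for all
$t\in S_{m^+}$.
\end{lem}

\begin{lem}\label{transfer}
Let $\bar b=\widehat b_{\bar m}$ for any data-dependent $\bar m\le\widehat m^*$. Then
\[
\E\nR{\bar b-b}^2\vee\E\nE{\bar b-b}^2\le
\frac1{1-2\delta}\E\big[\nE{\bar b-b}^2\one_\Omega\big]+\frac{C\Upsilon}{N^2}.
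\]
\end{lem}

The index $k=m\wedge\widehat m^*$ is a function of $\mathbf X$, and $\mathbf R^{-1/2}\mathbf u$
has covariance $\sigma^2\Id_N$. By Pythagoras' theorem,
$\E_{\mathbf X}\nE{\widehat b_k-b}^2\le\min_{t\in S_k}\nE{t-b}^2+\sigma^2m/N$.
On $\Omega$ we have $k\ge m\wedge m^*$, so the integral of the minimum over $\Omega$ is at
most $d_{m\wedge m^*}^2$. Lemma~\ref{transfer} gives the result.
\end{proof}

\begin{rem}\label{working}
Replace $c_n$ in \eqref{Rinv} by any $c\in[0,c_n]$, and use the resulting matrix in place of
$R^{-1}$ to define $\alpha_n$, $Q_t$, the norms, the indices and the estimator. If $c=0$,
take functions modulo constants. Theorem~\ref{fixed} holds for these objects, with the same
$\Upsilon$. Indeed, its proof uses the weight matrix only through Lemma~\ref{match} with
$Q_t\ge0$, the bound $1/(1-\rho)$ on its operator norm, and the bound $\sigma^2\Id_N$ on the
covariance of the weighted errors. The first two are unchanged, and that covariance now
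has eigenvalues $\sigma^2$ and $\sigma^2c/c_n$.
\end{rem}

\section{Adaptive result}\label{sec:adapt}

We select the dimension by
\[
\widehat m\in\arg\min_{0\le m\le\widehat m^*}
\Big\{-\nE{\widehat b_m}^2+\frac{2\sigma^2m}N\Big\}.
\]
The factor $2$ is Mallows' constant. It is the value used in the simulations of \citet{CN},
which \eqref{old} does not cover.

\begin{thm}\label{adapt}
Assume $\|b\|_4<\infty$ and $\tau=(\E|\varepsilon_{1,1}/\sigma|^s)^{4/s}<\infty$ for some
$s>4$. For all $n\ge2$, $J\ge1$, $\rho\in[0,1)$ and $\delta\in(0,1/16]$,
\[
\E\nR{\widehat b_{\widehat m}-b}^2\vee\E\nE{\widehat b_{\widehat m}-b}^2
\le(1+7\delta)\min_{m:\,K_m\le\Lambda}\Big\{d_m^2+\frac{\sigma^2m}N\Big\}
+\frac{C_s\tau\sigma^2}{\delta N}+\frac{C\Upsilon}{N^2}.
\]
\end{thm}

\begin{rem}
Take $\delta=1/16$, so that $\Lambda=2^{-16}N/\log N$. The models in \eqref{old} satisfy
\[
L(m)\|(\Psi_m^{(R)})^{-1}\|_{\rm op}\le2(1-\rho)c^\star n\sqrt J/\log n,
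\]
and the hypotheses of \eqref{old} force $c^\star<3\cdot10^{-6}$ and $\log n\ge2$. The latter
implies $\log N\le\sqrt J\log n$. By \eqref{Kbounds}, these models have
$K_m\le4c^\star N/\log N\le\Lambda$. Thus our collection contains $\mathcal M_{n,J}$. The
constants $8$ on the bias and $512$ on the variance both become $23/16$, and the factor
$\log^3N$ disappears.
\end{rem}

\begin{rem}
For trigonometric spaces and a design density on $[0,1]$ bounded below by $f_0>0$, we have
$K_m^\circ\le2m/f_0$. For any smoothness $\beta>0$, the optimal dimension
$m\asymp N^{1/(2\beta+1)}$ is therefore admissible for large $N$, even with
$\delta=1/\log N$. This includes the regime in which $n$ is fixed and $J\to\infty$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{adapt}]
Given the design, the selection rule obeys the following bound.

\begin{lem}\label{mallows}
For every $m\le\widehat m^*$,
\[
\E_{\mathbf X}\nE{\widehat b_{\widehat m}-b}^2\le\frac{(1+\delta)^2}{1-\delta}
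\Big\{\min_{t\in S_m}\nE{t-b}^2+\frac{\sigma^2m}N\Big\}+\frac{C_s\tau\sigma^2}{\delta N}.
\]
\end{lem}

Fix $m\le m^*$. By Lemma~\ref{omega}, this bound applies on $\Omega$. Integrate it over
$\Omega$ and apply Lemma~\ref{transfer}. The leading constant is
$(1+\delta)^2/((1-\delta)(1-2\delta))$, which is at most $1+7\delta$ for $\delta\le1/16$.
\end{proof}

\section{Adaptation under weaker assumptions}\label{sec:free}

\subsection{Designs with feedback}

In the diffusion systems behind \eqref{model}, the covariates are functions of past errors.
The next assumption allows this. It places no condition on the common noise.

\begin{ass}\label{A2}
There are a known divisor $T$ of $J$ and a $\sigma$-field $\mathcal G$ such that:
\begin{enumerate}
\item[(i)] given $\mathcal G$, the blocks $(X_{i,j},\varepsilon_{i,j})_{(k-1)T<j\le kT}$, for
$1\le i\le n$ and $1\le k\le J/T$, are i.i.d.;
\item[(ii)] for $j\le T$, given $\mathcal G$, $(X_{1,l})_{l\le j}$ and
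$(\varepsilon_{1,l})_{l<j}$, the variable $\varepsilon_{1,j}$ is centered with variance at
most $\sigma^2$.
\end{enumerate}
\end{ass}

Assumption~\ref{A1} implies Assumption~\ref{A2} with $T=1$ and trivial $\mathcal G$. Suppose
instead that the errors are i.i.d.\ and $X_{i,j+1}=G_j(X_{i,j},Y_{i,j})$ for arbitrary
measurable maps $G_j$, with i.i.d.\ initial values independent of the errors. Then
Assumption~\ref{A2} holds with $T=J$ and $\mathcal G$ generated by the common noise. An
example is the Euler scheme $X_{i,j+1}=X_{i,j}+Y_{i,j}/J$.

Let $P_j$ be the law of $X_{1,j}$ given $\mathcal G$, and set
\[
P=\frac1T\sum_{j=1}^TP_j,\qquad\mu=\frac1T\sum_{j=1}^TP_j\otimes P_j,\qquad g=\Delta b.
\]
The function $g$ determines $b$ up to its level. The norm of $\mathbb L^2(\mu)$ satisfies
$\nm{\Delta t}^2=T^{-1}\sum_j\Var_{P_j}t$. In particular,
$\alpha_n\nm{\Delta t}^2\le\nR t^2$ under Assumption~\ref{A1}.

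\subsection{Removing the stability condition}

\begin{thm}\label{free}
There are estimators $\widetilde g$ and $\widetilde b$, computed from the data, $T$ and the
spaces $S_m$ only, such that the following holds for every $p\in(2,\infty]$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{A2}, almost surely,
\[
\E\big[\nm{\widetilde g-g}^2\,\big|\,\mathcal G\big]\le\inf_{m\ge1}\Big\{
\inf_{t\in S_m}\nm{\Delta t-g}^2+C(1-\rho)\frac{\sigma^2m}N
+C_p\|b\|_p^2\Big(\frac{mT}N\Big)^{1-2/p}\Big\}.
\]
\item[(b)] Under Assumption~\ref{A1}, if $N\ge12$,
\[
\E\nR{\widetilde b-b}^2\le\inf_{m\ge1}\Big\{d_m^2+C\frac{\sigma^2m}N
+C_p\frac{\|b\|_p^2}{1-\rho}\Big(\frac mN\Big)^{1-2/p}\Big\}.
\]
\end{enumerate}
\end{thm}

The Gram matrices may be singular here. The last term accounts for regions that the sample
does not visit, and Section~\ref{sec:lower} shows that it is unavoidable. For $T>1$ the
construction draws some observation times at random. Averaging over these draws gives a
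nonrandomized estimator whose risk is no larger.

\begin{proof}
We argue conditionally on $\mathcal G$ and may assume $\|b\|_p<\infty$. Match individual $1$
with $2$, individual $3$ with $4$, and so on. A \emph{unit} is one matched pair $(i,i')$
observed during one block. There are $M=\lfloor n/2\rfloor J/T\ge N/(3T)$ units. For unit
$k$, with $Z_j=(X_{i,j},X_{i',j})$ and $j$ running over its block, define
\[
\mu_k(f)=\frac1T\sum_jf(Z_j),\qquad
\mathcal L_k(f)=\frac1T\sum_jf(Z_j)\frac{Y_{i,j}-Y_{i',j}}{\sqrt2}.
\]
The common noise cancels in $\mathcal L_k$, so the $(\mu_k,\mathcal L_k)$ are i.i.d. By
Assumption~\ref{A2}, $\nu_k(f)=\mathcal L_k(f)-\mu_k(fg)$ is a sum of martingale differences.
For bounded $f$ we obtain
\begin{equation}\label{units}
\E\mu_k(f)=\mu(f),\qquad\E\nu_k(f)=0,\qquad\E\nu_k(f)^2\le v\nm f^2,\qquad
v:=\frac{(1-\rho)\sigma^2}T.
\end{equation}
Let $a=1-2/p$ and $\omega(u)=vu+\|g\|_{\mathbb L^p(\mu)}^2u^a$. We have
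$\|g\|_{\mathbb L^p(\mu)}^2\le2\|b\|_p^2$. The function $\omega$ is nondecreasing, and
\begin{equation}\label{om}
\nm g^2\le\omega(1),\qquad\omega(\lambda u)\le\lambda\,\omega(u)\quad\text{for }\lambda\ge1 .
\end{equation}
The main step is the following lemma, which uses only \eqref{units}.

\begin{lem}\label{fit}
Let $x>0$, $d\ge1$, and let $F$ be a space of bounded measurable functions on $\Rz^2$ with
$\dim F\le d$. One can compute from $F$ and at most $x$ units a bounded function
$\Fit(F,x)$ such that
\[
\E\nm{\Fit(F,x)-g}^2\le\inf_{f\in F}\nm{f-g}^2+432\,\omega(d/x).
\]
\end{lem}

Let $l^*=\lceil\log_2M\rceil$. On one common group of units, compute
$g_l=\Fit(\Delta S_{2^l},M/4)$ for $0\le l\le l^*$. Put $\widetilde g_{l^*+1}=0$. For
$l=l^*,\dots,0$, using new units each time, put
\[
\widetilde g_l=\Fit\Big(\operatorname{span}(g_l,\widetilde g_{l+1}),\
\frac M{4(l+1)(l+2)}\Big).
\]
The estimator is $\widetilde g=\widetilde g_0$. It uses at most $M/2$ units.

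Let $e_l=\E\nm{\widetilde g_l-g}^2$. Lemma~\ref{fit}, applied given the units used before,
yields
\[
e_l\le\min\big\{e_{l+1},\ \E\nm{g_l-g}^2,\ \nm g^2\big\}+C\omega\big((l+1)^2/M\big).
\]
Iterating, and applying the lemma to $g_l$, we get for each $l\le l^*$
\[
e_0\le\inf_{t\in S_{2^l}}\nm{\Delta t-g}^2+C\omega(2^l/M)+C(l+1)\,\omega\big((l+1)^2/M\big).
\]
For $m\le M$, choose $l$ with $m\le2^l<2m$. Since $(l+1)^3\le C2^l$ and
$(l+1)^{1+2a}\le C_p2^{la}$, the bound in (a) follows for this $m$. For $m>M$ it follows
from $e_0\le C\omega(1)\le C\omega(m/M)$.

For (b), the unused units turn $\widetilde g$ into an estimator of $b$.

\begin{lem}\label{level}
Under Assumption~\ref{A1}, let $\bar g$ be a bounded function computed without using
$M'\ge2$ of the units. One can compute from $\bar g$ and these units an estimator $\bar b$
such that
\[
\E\nR{\bar b-b}^2\le\alpha_n\Big(1+\frac2{M'}\Big)\E\nm{\bar g-g}^2+\frac{2\sigma^2}{M'}.
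\]
\end{lem}

Apply it to $\widetilde g$, with $M'\ge M/2\ge2$. By \eqref{om},
$e_0/M'\le C\omega(1)/M\le C\omega(1/M)$. Part (b) now follows from (a), because
$\alpha_n\le1/(1-\rho)$ and $\alpha_n\nm{\Delta t-g}^2\le\nR{t-b}^2$.
\end{proof}

\subsection{Sharp variance constant with unknown noise parameters}

Lemma~\ref{fit} also allows us to combine least squares estimators computed with several
trial values of the correlation. No estimate of $\rho$ is needed.

\begin{thm}\label{unknown}
Under Assumption~\ref{A1}, let $\delta\in(0,1/16]$, $N\ge12/\delta^2$ and
$u=\log N/(\delta^3N)$. There is an estimator $\check b$, computed from the data, $\delta$ and
the spaces $S_m$ only, such that for every $p\in[4,\infty]$,
\[
\E\nR{\check b-b}^2\le(1+8\delta)\inf_{m\ge1:\,K_m^\circ\le\Lambda/4}
\Big\{d_m^2+\frac{\sigma^2m}N\Big\}+C\sigma^2u+C\frac{\|b\|_p^2}{1-\rho}\,u^{1-2/p}.
\]
\end{thm}

Only two moments of the noise are assumed. For bounded $b$ and fixed $\delta$ and $\rho$, the
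remainder is $O(\log N/N)$.

\begin{proof}
If $J\ge1/\delta$, set aside $\lceil\delta J\rceil$ repetitions. Otherwise $n>12/\delta$, and we
set aside $\lceil\delta n\rceil$ individuals. The data set aside contain $M_2\ge\delta N/3$
units. Their $(\mu_k,\mathcal L_k)$ do not involve the common noise, so they are independent
of the remaining data. These remaining data have size $N_1\ge(1-2\delta)N$ and $n_1$
individuals, where $n_1=n$ in the first case and $n_1\ge1/\delta$ in the second.

On the remaining data, compute the estimator of Theorem~\ref{fixed} for each dimension
$\lfloor(1+\delta)^k\rfloor$ with $0\le k\le\lceil\log N/\log(1+\delta)\rceil$, and for each
weight matrix $\Id_{n_1}-E_{n_1}+\theta E_{n_1}$ with
$\theta\in\{0,\delta,2\delta,\dots\}\cap[0,1]$. Let $F$ be the span of the images of these
estimators under $\Delta$. Then $\dim F\le C\log N/\delta^2$.

Fix $m\ge1$ with $K_m^\circ\le\Lambda/4$. Then $m\le N$ by \eqref{Kbounds} and
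Proposition~\ref{equiv}. Consider a candidate $b'$ with dimension in $[m,(1+\delta)m]$ and with
the largest $\theta\le(1-\rho)c_{n_1}$. Rescaling the weight matrix does not change the
estimator, so Remark~\ref{working} applies with $c=\theta/(1-\rho)$. The corresponding
theoretical norm is
\[
\|t\|'^{\,2}=\alpha'\Var_Pt+c(Pt)^2,\qquad\alpha'=\frac{n_1-1+\theta}{n_1(1-\rho)} .
\]
In the first case, $c\le c_n$ and $0\le\alpha_n-\alpha'\le\delta/(n(1-\rho))\le\delta\alpha_n$.
In the second case we take the candidate with $\theta=0$ instead. Then $c=0$ and
$(1-\delta)/(1-\rho)\le\alpha'\le\alpha_n$. In both cases,
\[
(1-\delta)\,\alpha_n\nm{\Delta t}^2\le\|t\|'^{\,2}\le\nR t^2 .
\]
The second bound in \eqref{Kbounds} holds for every such weight matrix, and the threshold for
sample size $N_1$ is at least $\Lambda/2$. Hence $S_m$ is below this threshold, and
Theorem~\ref{fixed} gives
\[
\alpha_n\E\nm{\Delta b'-g}^2\le\frac{1+\delta}{(1-\delta)(1-2\delta)^2}
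\Big\{d_m^2+\frac{\sigma^2m}N\Big\}+\frac{C\Upsilon}{N^2}.
\]
The leading factor is at most $1+8\delta$.

Compute $\bar g=\Fit(F,M_2/2)$ on the units set aside. By Lemma~\ref{fit},
\[
\E\nm{\bar g-g}^2\le\min\big\{\E\nm{\Delta b'-g}^2,\ \nm g^2\big\}+C\omega(u).
\]
Let $\check b$ be given by Lemma~\ref{level}, with the $M'\ge M_2/2$ units still unused. Since
$1/M'\le Cu$ and $\nm g^2/M'\le\omega(1/M')\le C\omega(u)$, the result follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the errors are i.i.d.\ Gaussian. The estimators $\bar b$ and $\bar g$ are
arbitrary and may use $\rho$, $\sigma$ and $P$. In (b)--(d), $P$ is uniform on $[0,1]$.

\begin{prop}\label{lower}
Let $n\ge2$, $J\ge1$, $\rho\in[0,1)$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $\nR\cdot$ be a norm on $S_m$, and let the coordinates of $b$ in an orthonormal
basis of $S_m$ be i.i.d.\ $\mathcal N(0,\lambda\sigma^2/N)$. Then the average of
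$\E\nR{\bar b-b}^2$ is at least $\frac\lambda{1+\lambda}\,\sigma^2m/N$.
\item[(b)] There is a space $S_m$ with $K_m\le10N/\log N$ such that
\[
\inf_{\bar b}\sup_{b\in S_m,\ \|b\|_\infty\le1}\E\nR{\bar b-b}^2\ge\alpha_nN^{-1/2}.
\]
\item[(c)] Let $T$ divide $J$, $1\le m\le N/T$, $p\in(2,\infty]$ and $B>0$. There are a design
satisfying Assumption~\ref{A2} and a space $S_m$ such that
\[
\inf_{\bar g}\sup_{b\in S_m,\ \|b\|_p\le B}\E\nm{\bar g-\Delta b}^2
\ge\frac{B^2}4\Big(\frac{mT}N\Big)^{1-2/p}.
\]
For $T=1$ the design satisfies Assumption~\ref{A1}, and the same bound multiplied by
$\alpha_n$ holds for $\E\nR{\bar b-b}^2$.
\item[(d)] There are spaces $S_1\subset S_2$ with $K_1\le4\sqrt N$, a function $b_1\in S_1$ with
$\|b_1\|_4^4\le2$, and a function $b_0\in S_2$ with $\|b_0\|_\infty=1$, such that
\[
\inf_{\bar b}\max_{b\in\{b_0,b_1\}}\E\nR{\bar b-b}^2\ge\alpha_nN^{-1/2}/16 .
\]
\end{enumerate}
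\end{prop}

By (a), the minimax risk over $S_m$ is at least $\sigma^2m/N$, so the variance constant
cannot be less than one. By (b), the threshold $\Lambda$ has the right order for the
theoretical norm. If it could be replaced by $10N/\log N$, then Theorem~\ref{adapt} with
$\sigma^2=1/N$ and fixed $\rho$, $\delta$ would give a risk $O(1/N)$, which no estimator
attains. By (c), the last term in Theorem~\ref{free} has the right order in $m$, $n$, $J$,
$T$ and $\rho$. Finally, in (d), Theorem~\ref{adapt} gives a risk $O(1/N)$ at $b_1$, and
Theorem~\ref{free} gives a risk $O(1/N)$ at $b_0$. Hence no single estimator satisfies both
theorems.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{equiv}}

Write $K=K(S)$. Since $K<\infty$, the space $S$ has a basis $\psi_1,\dots,\psi_d$ that is
orthonormal for $\nR\cdot$. The matrix $V(z)=(Q_{\psi_k,\psi_l}(z))_{k,l}$ has rank at most
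two, satisfies $0\preceq V(z)\preceq K\Id_d$, and has mean $\Id_d$ under $P^{\otimes2}$.
Taking traces gives $d\le2K$.

Let $\widehat V$ be the empirical Gram matrix of this basis. By Lemma~\ref{match}, it is the
average over $\pi$ of $M^{-1}\sum_kV(Z_k^\pi)$. The map $A\mapsto\tr e^A$ is convex on
symmetric matrices. Jensen's inequality and Lemma~\ref{tropp} therefore give, for real
$\lambda$,
\begin{equation}\label{mgf}
\E\tr\exp(\lambda M\widehat V/K)\le d\exp\big((e^\lambda-1)M/K\big).
\end{equation}
Apply Markov's inequality with $\lambda=\log(1\pm\delta)$, and use
$(1\pm\delta)\log(1\pm\delta)\mp\delta\ge\delta^2/3$. The events
$\{\lambda_{\max}(\widehat V)>1+\delta\}$ and $\{\lambda_{\min}(\widehat V)<1-\delta\}$ each have
probability at most $d\exp(-\delta^2M/(3K))$. We conclude with $M\ge N/3$. \qed

\subsection{Proofs of Lemmas~\ref{omega}--\ref{mallows}}

\begin{proof}[Proof of Lemma~\ref{omega}]
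By Proposition~\ref{equiv}, $\dim S_{m^+}\le8\Lambda\le N$. Also
$\delta^2N/(36\Lambda)\ge7\log N$. So the norm equivalence on $S_{m^+}$ fails with probability
at most $2N^{-6}$. When it holds, $\widehat K_{m^*}\le K_{m^*}/(1-\delta)\le2\Lambda$, and hence
$m^*\le\widehat m^*$.

Since $K_{m^++1}>4\Lambda$, there is a deterministic $t\in S_{m^++1}$ with $\nR t\le1$ and
$\sup Q_t=4\Lambda$. We have $2^y\le1+y$ on $[0,1]$. Lemma~\ref{match} and Jensen's inequality
thus give $\E\,2^{M\nE t^2/(4\Lambda)}\le e^{M/(4\Lambda)}$. Consequently,
\[
\PP(\nE t^2\ge2)\le\exp\Big(-\frac{(2\log2-1)M}{4\Lambda}\Big)\le e^{-N/(36\Lambda)}\le N^{-7}.
\]
If $\nE t^2<2$, then $\widehat K_{m^++1}>2\Lambda$, so $\widehat m^*\le m^+$. Take for $\Omega$
the intersection of the two favorable events.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{transfer}]
Let $b^+$ be the orthogonal projection of $b$ on $S_{m^+}$ for $\nR\cdot$, and let $r=b-b^+$.
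For an orthonormal basis $(\psi_k)$ of $S_{m^+}$, set
$\zeta^2=\sum_k\langle\psi_k,r\rangle_{n,J,R}^2$. The vector $(Q_{\psi_k,r}(z))_k$ is centered
under $P^{\otimes2}$. By the Cauchy--Schwarz inequality for the form $Q(z)$, its squared length
is
\[
\sup\{Q_{t,r}(z)^2:t\in S_{m^+},\ \nR t\le1\}\le4\Lambda\,Q_r(z).
\]
Lemma~\ref{match} and Jensen's inequality give
$\E\zeta^2\le4\Lambda\nR r^2/M\le\delta^2\nR r^2$.

On $\Omega$, the function $h=\bar b-b^+$ belongs to $S_{m^+}$. Therefore
$\nR{\bar b-b}^2=\nR h^2+\nR r^2$, and
\[
\nE{\bar b-b}^2\ge(1-\delta)\nR h^2-2\zeta\nR h+\nE r^2
\ge(1-2\delta)\nR h^2-\zeta^2/\delta+\nE r^2 .
\]
Integrating over $\Omega$ yields
\[
(1-2\delta)\,\E\big[\nR{\bar b-b}^2\one_\Omega\big]\le
\E\big[\nE{\bar b-b}^2\one_\Omega\big]+\E\big[\nE r^2\one_{\Omega^c}\big].
\]

It remains to bound the integrals over $\Omega^c$. The vector $\mathbf R^{-1/2}\bar b(\mathbf X)$
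is an orthogonal projection of $\mathbf R^{-1/2}\mathbf Y$, so
$\E_{\mathbf X}\nE{\bar b}^2\le\nE b^2+\sigma^2$. Since $\bar m\le\widehat m^*$, we have
$\nR{\bar b}^2\le\sup Q_{\bar b}\le2\Lambda\nE{\bar b}^2$. Likewise
$\nE{b^+}^2\le\sup Q_{b^+}\le4\Lambda\nR b^2$. Finally,
$\nR b^2\le(\E\nE b^4)^{1/2}\le\|b\|_4^2/(1-\rho)$. As $\Omega$ depends only on $\mathbf X$, the
Cauchy--Schwarz inequality gives
\[
\E\big[(\nR{\bar b-b}^2+\nE{\bar b-b}^2+\nE r^2)\one_{\Omega^c}\big]
\le CN\Upsilon\,\PP(\Omega^c)^{1/2}\le C\Upsilon/N^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mallows}]
We first record a maximal inequality. Let $(H_k)$ be a finite random sequence, $(a_k)$ a
monotone sequence, and $s'>2$. Assume that
$\E|H_k-H_l|^{s'}\le(\gamma|a_k-a_l|)^{s'/2}$ for all $k,l$. Then, for any fixed $k_0$,
\begin{equation}\label{max}
\E\max_k\big\{|H_k-H_{k_0}|-\delta|a_k-a_{k_0}|\big\}\le C_{s'}\gamma/\delta .
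\end{equation}
To see this, let $H^*(y)=\max\{|H_k-H_{k_0}|:|a_k-a_{k_0}|\le y\}$. Lemma~\ref{moricz}, applied
on each side of $k_0$, gives $\E H^*(y)^{s'}\le C_{s'}(\gamma y)^{s'/2}$. With
$y_l=2^l\gamma/\delta^2$, the left side of \eqref{max} is at most
\[
\E H^*(y_0)+\sum_{l\ge0}\E\big(H^*(y_{l+1})-\delta y_l\big)_+
\le C_{s'}\frac\gamma\delta\Big(1+\sum_{l\ge0}2^{l(1-s'/2)}\Big),
\]
where we used $(x-y)_+\le x^{s'}y^{1-s'}$. This proves \eqref{max}.

Now fix $\mathbf X$. Put $\beta=\mathbf R^{-1/2}b(\mathbf X)/\sigma$ and
$\xi=\mathbf R^{-1/2}\mathbf u/\sigma$. Then $\xi=U\epsilon$, where $\epsilon$ lists the $(n+1)J$
independent variables $\varepsilon_{i,j}/\sigma$, and the deterministic matrix $U$ satisfies
$UU^\top=\Id_N$. For $k\le\widehat m^*$, let $\Pi_k$ be the orthogonal projection on
$\{\mathbf R^{-1/2}t(\mathbf X):t\in S_k\}$. It has rank $k$. Define
\[
A_k=|\beta-\Pi_k\beta|^2,\qquad\mathcal R_k=A_k+k,\qquad
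D_k=|\Pi_k\xi|^2-k,\qquad W_k=2\langle\xi,\Pi_k\beta\rangle .
\]
In units of $\sigma^2/N$, the loss of $\widehat b_k$ is $\mathcal R_k+D_k$, and the selection
criterion is $\mathcal R_k-W_k-D_k-|\beta|^2$.

The projections are nested. Hence $U^\top(\Pi_k-\Pi_l)U$ has squared Frobenius norm $|k-l|$,
and $|U^\top(\Pi_k-\Pi_l)\beta|^2=|A_k-A_l|$. By Lemma~\ref{whittle}, inequality \eqref{max}
applies with $s'=s/2$ and $\gamma=C_s\tau$, both to $(H_k,a_k,k_0)=(D_k,k,0)$ and to
$(W_k,A_k,m)$. So there is a variable $\eta\ge0$ with $\E_{\mathbf X}\eta\le C_s\tau/\delta$ such
that, for all $k\le\widehat m^*$,
\[
|D_k|\le\delta k+\eta,\qquad|W_k-W_m|\le\delta(A_k+A_m)+\eta .
\]
The definition of $\widehat m$ now gives
$\mathcal R_{\widehat m}\le\mathcal R_m+\delta(\mathcal R_{\widehat m}+\mathcal R_m)+3\eta$. Thus
\[
\mathcal R_{\widehat m}+D_{\widehat m}\le(1+\delta)\mathcal R_{\widehat m}+\eta
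\le\frac{(1+\delta)^2}{1-\delta}\mathcal R_m+5\eta .
\]
Take the conditional expectation and multiply by $\sigma^2/N$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{fit} and~\ref{level}}

\begin{proof}[Proof of Lemma~\ref{fit}]
Fix $h\in F$ and an integer $q\ge1$. In Steps 1 and 2 we construct from $9q$ units a bounded
function $h^+$ such that
\begin{equation}\label{epoch}
\E\nm{h^+-g}^2\le\frac34\inf_{f\in F}\nm{f-g}^2+\frac14\nm{h-g}^2+\omega(2d/q).
\end{equation}

\emph{Step 1: preconditioning.} From each of $q$ units, draw one point according to its measure
$\mu_k$. The resulting points $Z_1,\dots,Z_q$ are i.i.d.\ with law $\mu$. Define
\[
\Gamma(f)=\sum_{l=1}^qf(Z_l)^2,\qquad H(z)=\sup\{f(z)^2:f\in F,\ \Gamma(f)\le1\},\qquad
G=\{H\le1\}.
\]
Let $Z_0$ be a further independent point with law $\mu$. The orthogonal projection of
$\Rz^{q+1}$ on $\{(f(Z_l))_{0\le l\le q}:f\in F\}$ has trace at most $d$ and exchangeable
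diagonal entries. The entry of index $0$ is $H(Z_0)/(1+H(Z_0))$, read as $1$ if
$H(Z_0)=\infty$. It is at least $(H(Z_0)\wedge1)/2$. Therefore
\begin{equation}\label{lev}
\E\,\mu(H\wedge1)\le2d/q .
\end{equation}
Choose a $\Gamma$-orthonormal basis of a complement of $\ker\Gamma$ in $F$. Let $\psi$ be the
vector of these functions, multiplied by $\one_G$. Elements of $\ker\Gamma$ vanish on $G$. So
there is a linear map $\theta$ on $F$ such that
\[
f\one_G=\theta(f)^\top\psi,\qquad|\theta(f)|^2=\Gamma(f),\qquad\text{and}\qquad
w:=|\psi|^2=H\one_G\le1 .
\]

\emph{Step 2: gradient descent with shrinkage.} Number the other units $k=1,\dots,8q$. Starting
from $\theta_1=\theta(h)$, set
\[
f_k=\frac{\theta_k^\top\psi}{1+w},\qquad\xi_k=\mathcal L_k(\psi)-\mu_k(\psi f_k),\qquad
\theta_{k+1}=\theta_k+\frac{\xi_k}2,\qquad h^+=\frac1{8q}\sum_{k=1}^{8q}f_k .
\]
Let $\E_k$ denote expectation given $Z_1,\dots,Z_q$ and the units before $k$. We have
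$\xi_k=\mu_k(\psi(g-f_k))+\nu_k(\psi)$. By \eqref{units} and Jensen's inequality,
\[
\E_k\xi_k=\mu\big(\psi(g-f_k)\big),\qquad
\E_k|\xi_k|^2\le2\mu\big(w(g-f_k)^2\big)+2v\mu(w).
\]
Let $f^*$ minimize $\nm{f-g}$ over $F$, and put $\Phi_k=2|\theta_k-\theta(f^*)|^2$. Expanding the
square and using $\theta_k^\top\psi=(1+w)f_k$, we find
\begin{align*}
\Phi_k-\E_k\Phi_{k+1}
&\ge\int_G\Big\{2(g-f_k)(f^*-f_k)-w\big[2(g-f_k)f_k+(g-f_k)^2+v\big]\Big\}\,d\mu\\
&\ge\int_G\big\{(g-f_k)^2-(g-f^*)^2-w(g^2+v)\big\}\,d\mu .
\end{align*}
The second line uses $2(g-f_k)(f^*-f_k)\ge(g-f_k)^2-(g-f^*)^2$ and
$2(g-f_k)f_k+(g-f_k)^2=g^2-f_k^2$. Outside $G$ we have $f_k=0$, so
$(g-f_k)^2=(H\wedge1)g^2$ there. It follows that
\[
\nm{f_k-g}^2\le\nm{f^*-g}^2+\mu\big((H\wedge1)(g^2+v)\big)+\Phi_k-\E_k\Phi_{k+1}.
\]
By \eqref{lev} and H\"older's inequality, the middle term has expectation at most
$\omega(2d/q)$. Moreover,
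\[
\E\Phi_1=2\,\E\Gamma(h-f^*)=2q\nm{h-f^*}^2=2q\big(\nm{h-g}^2-\nm{f^*-g}^2\big).
\]
Taking expectations, averaging over $k$ and using convexity proves \eqref{epoch}.

\emph{Step 3: restarts.} If $x<18$, return $0$. The claim then holds because
$\nm g^2\le\omega(1)\le18\,\omega(d/x)$. Otherwise, let $l_0$ be the largest integer with
$18\cdot2^{l_0}\le x$, and put $h_0=0$. For $l=0,\dots,l_0$, obtain $h_{l+1}$ by running Steps
1 and 2 on new units, with the space $F+\Rz h_l$, the starting point $h_l$, and $q=2^l$. Return
$h_{l_0+1}$. This uses fewer than $x$ units.

The enlarged space contains $F$ and has dimension at most $2d$. Put
$y_l=\E\nm{h_l-g}^2-\inf_{f\in F}\nm{f-g}^2$ and $\omega_0=\omega(4d\,2^{-l_0})$. By
\eqref{epoch}, applied given $h_l$, and by \eqref{om},
\[
y_{l+1}\le\tfrac14y_l+2^{l_0-l}\omega_0,\qquad y_0\le\nm g^2\le2^{l_0}\omega_0 .
\]
Hence $y_{l_0+1}\le\omega_0+\sum_{l\le l_0}2^{-(l_0-l)}\omega_0\le3\omega_0$. Since
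$2^{l_0}>x/36$, we have $\omega_0\le144\,\omega(d/x)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{level}]
Let $(X',X'')$ be the covariates of one unused unit. Let $I$ index the observations in the other
unused units, so that $|I|=2(M'-1)\ge M'$. Define
\[
\bar t(x)=\frac{\bar g(x,X')-\bar g(X'',x)}{\sqrt2},\qquad
\bar b=\bar t+\frac1{|I|}\sum_{(i,j)\in I}\big(Y_{i,j}-\bar t(X_{i,j})\big).
\]
Write the orthogonal decomposition $(\bar g-g)(x,x')=e_0+e_1(x)+e_2(x')+e_3(x,x')$ in
$\mathbb L^2(P^{\otimes2})$, where $e_1$, $e_2$, $e_3$ are centered in each of their arguments.
Up to an additive constant,
\[
(\bar t-b)(x)=\big\{e_1(x)-e_2(x)+e_3(x,X')-e_3(X'',x)\big\}/\sqrt2 .
\]
Given $\bar g$, the expectation of $\Var_P(\bar t-b)$ is therefore
$\frac12\|e_1-e_2\|_2^2+\nm{e_3}^2\le\nm{\bar g-g}^2$. Also
$\Var_P(\bar b-b)=\Var_P(\bar t-b)$.

Let $\bar u_I$ be the mean of the errors over $I$, and $P_I$ the empirical measure of the
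covariates in $I$. Then $P(\bar b-b)=\bar u_I-(P_I-P)(\bar t-b)$. The largest eigenvalue of
$\mathbf R$ is $1/c_n$, so $c_n\E\bar u_I^2\le\sigma^2/|I|$. The covariates in $I$ are
independent of $\bar t$. Consequently,
\[
c_n\E\big(P(\bar b-b)\big)^2\le\frac{2\sigma^2}{M'}+\frac{2c_n}{M'}\E\Var_P(\bar t-b).
\]
The lemma follows from $c_n\le\alpha_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{lower}}

(a) This is the usual Bayes argument; compare \citet{Mou}. We may project $\bar b$ on $S_m$.
Let $\widehat V$ be the empirical Gram matrix of the basis. The posterior covariance of the
coordinates is $(\sigma^2/N)A^{-1}$, with $A=\widehat V+\Id_m/\lambda$. The claim follows from
$\E\tr A^{-1}\ge m^2/\E\tr A=m\lambda/(1+\lambda)$.

(b) and (c). Draw one uniform covariate for each individual and each block, and keep it fixed
during the block. There are $N/T\ge2$ independent points. For an interval $I$, let $\chi_I$ be
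equal to $1$ on its left half, to $-1$ on its right half, and to $0$ elsewhere. Take disjoint
intervals $I_1,\dots,I_m\subset[0,1]$ of length $\ell\le1/m$, and let
$S_m=\operatorname{span}(\chi_{I_k})$. Let $b=A\sum_k\theta_k\chi_{I_k}$, with $A>0$ and
independent uniform signs $\theta_k$.

The functions $\Delta\chi_{I_k}$ are orthogonal in $\mathbb L^2(\mu)$, with squared norm $\ell$.
Projecting on them gives $\nm{\bar g-\Delta b}^2\ge A^2\ell\sum_k(\bar\theta_k-\theta_k)^2$ for
some statistics $\bar\theta_k$. When $I_k$ contains no covariate, the data do not depend on
$\theta_k$. The average risk is therefore at least
\[
A^2m\ell(1-\ell)^{N/T}.
\]
For $T=1$, this bound transfers to $\bar b$ through
$\nR{\bar b-b}^2\ge\alpha_n\nm{\Delta\bar b-\Delta b}^2$.

For (c), take $\ell=T/N$ and $A=B(m\ell)^{-1/p}$, and use $(1-\ell)^{1/\ell}\ge1/4$. For (b),
take $T=A=1$, $m=\lceil4N/\log N\rceil$ and $\ell=1/m$. Then $K_m\le2K_m^\circ=2m\le10N/\log N$,
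and $(1-1/m)^N\ge e^{-2N/m}\ge N^{-1/2}$.

(d) Let $b_0=\chi_{[1/2,1)}$ and $b_1=b_0+N^{1/4}\chi_{[0,1/N)}$. Take
$S_1=\operatorname{span}(b_1)$ and $S_2=\operatorname{span}(b_0,b_1)$. Then
$\|b_1\|_4^4=3/2$ and $K_1\le2K_1^\circ\le4\sqrt N$. With probability at least $1/4$, no
covariate falls in $[0,1/N)$, and the two functions produce the same data. On this event, the
mean of the two losses is at least $\nR{b_1-b_0}^2/4=\alpha_nN^{-1/2}/4$. \qed

\section*{Appendix: auxiliary results}

Three published inequalities are used above.

\begin{lem}[{\citealp[Lemmas 3.4 and 5.8]{Tropp}}]\label{tropp}
Let $V_1,\dots,V_M$ be independent symmetric $d\times d$ matrices with
$0\preceq V_k\preceq K\Id_d$ and $\E V_k=\Id_d$. For every real $\lambda$,
\[
\E\tr\exp\Big(\frac\lambda K\sum_kV_k\Big)\le d\exp\big((e^\lambda-1)M/K\big).
\]
\end{lem}

\begin{lem}[{\citealp[Theorem 2]{Whi}}]\label{whittle}
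Let $\epsilon$ be a vector of i.i.d.\ centered variables of variance one, and let $r\ge2$. For
every vector $a$ and every matrix $A$, with Frobenius norm $\|A\|_F$,
\[
\E|a^\top\epsilon|^r\le C_r|a|^r\,\E|\epsilon_1|^r,\qquad
\E|\epsilon^\top A\epsilon-\tr A|^r\le C_r\|A\|_F^r\,\E|\epsilon_1|^{2r}.
\]
\end{lem}

\begin{lem}[{\citealp[Theorem 1]{Mor}}]\label{moricz}
Let $r>2$ and $a_0\le\dots\le a_L$. If $\E|H_l-H_k|^r\le(a_l-a_k)^{r/2}$ for all
$0\le k<l\le L$, then $\E\max_{k\le L}|H_k-H_0|^r\le C_r(a_L-a_0)^{r/2}$.
\end{lem}

\end{document}
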